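# The Price of Perfect Truthfulness in Calibration Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartline, Hu and Wu (2025) constructed a calibration measure, ATB, whose expected value cannot be lowered by misreporting. They showed that it tests the distance to calibration at the optimal rate $T^{-1/2}$ from $T$ samples. On that benchmark, truthfulness has no statistical cost.

We show that truthfulness does have a cost once bias is normalized by its sampling noise, and we determine the cost up to constant factors. We study two benchmarks: the root of the binned $\ell_2$-ECE, and the distance to calibration relative to the predictor's accuracy. Without truthfulness, both can be tested at rate $T^{-1/2}$. For truthful quasi-convex measures, the optimal rate for both is $T^{-1/4}$. For arbitrary testers whose acceptance probability is maximized by the truth, the optimal rates are $\sqrt{(\log T)/T}$ and $\sqrt{(\log\log T)/T}$, respectively.

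The logarithmic cost is the largest possible: every $n$-sample calibration tester can be made perfectly truthful with $O(n\log n)$ samples. We also construct a perfectly truthful linear-time tester that is optimal for both the ordinary and the relative distance to calibration.

## 1 Introduction

A probabilistic predictor is *calibrated* if the events to which it assigns probability $v$ occur with frequency $v$. Before a risk model is put to use, say in a hospital, its calibration is checked on a held-out sample. The check should detect miscalibration from few samples. It should also be *truthful* [HQYZ24]: it should not reward the model's designer for distorting the predictions.

Hartline, Hu and Wu [HHW25] showed that these goals are compatible when the states are independent. Their averaged two-bin calibration error (ATB) is perfectly truthful. Rejecting when $\mathrm{ATB}>1/T$ detects every predictor whose distance to calibration is at least $C/\sqrt T$, and no test has a better rate. We ask how far this result can be improved.

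### 1.1 Two Limitations of the ATB Test

**Example 1.1.** Let $T\ge4$, and suppose each of $T$ independent states equals $1$ with probability $1/T$. If $K$ states equal $1$, a constant report $r$ has $\mathrm{ATB}=(r-K/T)^2$. The truthful report therefore passes when $K\le1+\sqrt T$. The report $r=1/\sqrt T$, which overstates the risk by a factor of $\sqrt T$, passes when $K\le2\sqrt T$.

The lie passes on strictly more outcomes than the truth. So although ATB is truthful, the test built from it is not. The lie is also easy to detect, since it predicts $\sqrt T$ positive states where about one occurs. ATB misses it because it holds every predictor to the same absolute tolerance, however small the sampling noise is.

Classical calibration tests normalize the bias by its noise [HL80]. Hartline, Hu and Wu obtain truthfulness by removing such a normalization from the binned ECE. Their results leave open whether a different truthful construction could keep it.

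### 1.2 Our Goal: Truthful Tests for Normalized Errors

Let $J$ be the distribution of a prediction-state pair $(v,y)$, and let $\mathrm{distCal}(J)$ be its lower distance to calibration. We use two normalized reference measures:

$$
\mathrm{relCal}(J):=\frac{\mathrm{distCal}(J)}{\sqrt{\mathbb E|v-y|}},\qquad
\mathrm{binCal}(J):=\Big(\sum_{i=1}^k\Pr[v\in I_i]\cdot\mathbb E[v-y\mid v\in I_i]^2\Big)^{1/2}.
$$

The first holds accurate predictors, whose sampling noise is small, to a tighter standard. The second is the root of the usual binned $\ell_2$-ECE, with a fixed number $k\ge3$ of equal-width bins.

We consider two forms of truthfulness for a test.

- **The test thresholds a truthful poolable measure.** A measure is *poolable* if it is nonnegative, vanishes on calibrated data, and never gives a union of two data sets a larger error than both parts. ECE, fixed-bin ECE, the smooth calibration error, distCal and ATB are all poolable, being convex in $J$.
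- **The tester itself is truthful.** Reporting the true probabilities maximizes the probability of passing. No structure is assumed here, and the tester may be randomized and depend on $T$.

### 1.3 A Roadmap of Our Contributions

The table gives the smallest error detectable from $T$ samples. Every entry is tight up to constant factors. The bold entries are the new results.

| Reference measure | Any tester | Truthful poolable measure | Truthful tester |
|---|---|---|---|
| distCal | $T^{-1/2}$ | $T^{-1/2}$ [HHW25] | $\boldsymbol{T^{-1/2}}$ |
| relCal | $T^{-1/2}$ | $\boldsymbol{T^{-1/4}}$ | $\boldsymbol{\sqrt{(\log\log T)/T}}$ |
| binCal | $T^{-1/2}$ | $\boldsymbol{T^{-1/4}}$ | $\boldsymbol{\sqrt{(\log T)/T}}$ |

**A Quadratic Price for Poolable Measures.** Untruthful poolable measures detect a normalized error $\varepsilon$ from $O(\varepsilon^{-2})$ samples. Truthful ones need $\Omega(\varepsilon^{-4})$ (Theorem 3.1). ATB attains this bound for relCal, so no truthful poolable measure improves on its rate.

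**A Logarithmic Price for All Testers.** Every truthful tester needs $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ samples for binCal, even with three bins (Theorem 4.1). Conversely, a logarithmic overhead suffices for every calibration testing problem (Theorem 5.1).

**An Optimal Truthful Tester in Linear Time.** For relCal the overhead is doubly logarithmic. The lower bound is in Theorem 4.1. Theorem 6.1 matches it with an explicit linear-time tester, which also retains the rate $T^{-1/2}$ for distCal.

### 1.4 Technical Overview

**One uncertain state.** Suppose a predictor knows all but one of about $\sqrt T$ states. It can report $1/2$ everywhere, which hides the uncertain state in a bias that any test must tolerate. A truthful measure must then tolerate the honest report too, even when the uncertain state is a surprise. Pooling about $\sqrt T$ such samples gives an accepted sample of size $T$ containing about $\sqrt T$ surprises.

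**A budget for information.** A truthful tester can be sensitive to a group of predictions only if learning the states of that group is valuable to the predictor. Along a chain of increasingly informed predictors, these values sum to at most one. A chain of length $L$ thus has a step of value at most $1/L$. At that step, the tester needs as much evidence as a test at significance level $1/L$. Chains of polynomial length exist for binCal, and chains of logarithmic length exist for relCal.

**Truthfulness from products.** The truthfulness of ATB comes from the additivity of variances. Our linear-time tester uses the multiplicativity of expectations, applied to complex factors of modulus at most one. Bias rotates the product, and a small accuracy penalty offsets anything a lie gains in modulus. The honest rejection probability does not depend on how the rotations are chosen. We can therefore tune them on a separate part of the data without affecting incentives.

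### 1.5 Related Work

**Truthful Calibration Measures.** The closest work is [HHW25], whose definitions of truthfulness and validity we use. Lu et al. [LWHH25] extend its construction to multiple classes and show that truthful errors respect the Blackwell order. Section 4 starts from that monotonicity and turns it into a bound on testing power.

For sequential prediction, approximately truthful measures appear in [HQYZ24, QZ25], and Gokul et al. [GHHUW26] show that exact truthfulness is incompatible with completeness and soundness. That impossibility uses the predictor's ability to react to past states. To our knowledge, no statistical cost of truthfulness was known in the batch setting. The device of mixing random states with known ones comes from examples in [QV21, HQYZ24]. Adding a small squared loss, as we do in Section 5, is used in [GHHUW26] to obtain approximate truthfulness.

**Calibration Testing.** Błasiok et al. [BGHN23] introduced the distance to calibration, and Hu et al. [HJTY24] studied how to test it. In nonparametric testing, logarithmic and doubly logarithmic factors are familiar costs of searching over an unknown location or scale [Spo96, DS01]. In our problems these factors are absent until truthfulness is required.

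**Incentives and Scoring Rules.** Principal-agent hypothesis testing [BJSS22, SWB25] designs contracts for strategic agents. Our tester has no payments and must elicit all $T$ probabilities through one pass/fail decision. We borrow the monotone combination of independent truthful lotteries from forecasting competitions [WFVPK21], the tangent-plane correction from proper scoring rules [Sav71], and Gaussian phases from random Fourier features [RR07].

### 1.6 Paper Organization

Section 2 gives the definitions. Sections 3 and 4 prove the lower bounds, and Sections 5 and 6 construct the truthful testers. Appendix A derives the remaining entries of the table by standard arguments.

## 2 Preliminaries

### 2.1 Calibration

A distribution $J$ of $(v,y)\in[0,1]\times\{0,1\}$ is *calibrated* if $\mathbb E[y\mid v]=v$. Its lower distance to calibration $\mathrm{distCal}(J)$ is the infimum of $\mathbb E|u-v|$ over couplings $(u,v,y)$ with $(v,y)\sim J$ and $(u,y)$ calibrated.

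Write $M(J):=\mathbb E|v-y|$. Every such coupling has $\mathbb Eu=\mathbb Ey$, and $u=y$ is always allowed. Hence

$$
|\mathbb E[v-y]|\le\mathrm{distCal}(J)\le M(J).\tag{1}
$$

The bins are $I_i=[\frac{i-1}k,\frac ik)$, with the last one closed. Since $k\ge3$, the bin containing $1/2$ contains none of $0,1/4,1$. Asymptotic constants may depend on $k$, and we set $0/0=0$.

A *calibration measure* $\mathrm{Cal}$ assigns a real number to each $J$. On a sample $S=(\mathbf r,\mathbf y)$, it is evaluated at the empirical distribution $J_S$.

**Definition 2.1 (Poolability).** A measure is *poolable* if it is nonnegative, is zero on calibrated distributions, and is quasi-convex:
$$\mathrm{Cal}(sJ+(1-s)J')\le\max\{\mathrm{Cal}(J),\mathrm{Cal}(J')\}\quad\text{for all }s\in[0,1].$$

Let $X(v,y)\in L^2([0,1];\mathbb R^2)$ be the function $q\mapsto(v-y)\big(\mathbb I[v<q],\mathbb I[v\ge q]\big)$. It has norm $|v-y|$, and $\mathrm{ATB}(J):=\|\mathbb E_JX\|^2$. On a sample of size $n$, expanding the square gives

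$$
\mathrm{ATB}(J_S)=\frac1{n^2}\sum_{s,t}(y_s-r_s)(y_t-r_t)\big(1-|r_s-r_t|\big).\tag{2}
$$

### 2.2 Truthfulness

We write $\mathbf y\sim\mathbf p$ when the $y_t$ are independent Bernoulli variables with means $p_t$. A *score* is a measurable function $Q:[0,1]^T\times\{0,1\}^T\to\mathbb R$. We put $\bar Q(\mathbf r,\mathbf p):=\mathbb E_{\mathbf y\sim\mathbf p}Q(\mathbf r,\mathbf y)$.

**Definition 2.2 (Interim truthfulness [HHW25]).** A score is *truthful* if $\bar Q(\mathbf p,\mathbf p)\le\bar Q(\mathbf r,\mathbf p)$ for all $\mathbf r,\mathbf p\in[0,1]^T$. A measure is truthful if the score $S\mapsto\mathrm{Cal}(J_S)$ is truthful for every sample size.

**Proposition 2.3 ([HHW25, Theorem 3.2 and Corollary 4.5]).** The measures ATB and $U(J):=\sum_i\mathbb E[(v-y)\mathbb I[v\in I_i]]^2$ are truthful. For every $J$, $\mathrm{ATB}(J)\ge\mathrm{distCal}(J)^2/18$.

### 2.3 Testers and Validity

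A *tester* is a score $\varphi$ with values in $[0,1]$, read as the probability of rejecting the sample. It is truthful if it is truthful as a score. Write $\mathrm{rej}_\varphi(J):=\mathbb E_{S\sim J^T}\varphi(S)$. Our testers use the order of the sample. A random shuffle removes this dependence and preserves all their guarantees.

**Definition 2.4 (Validity, after [HHW25]).** Testers $\varphi_T$ are *$\{\gamma_T\}$-valid* for a reference measure $\mathrm{Ref}$ if

$$
\liminf_{T\to\infty}\Big(\inf_{J:\,\mathrm{Ref}(J)\ge\gamma_T}\mathrm{rej}_{\varphi_T}(J)-\sup_{J\text{ calibrated}}\mathrm{rej}_{\varphi_T}(J)\Big)>0.
$$

A measure is $\{\gamma_T\}$-valid if the testers $\mathbb I[\mathrm{Cal}(J_S)>\beta_T]$ are, for some thresholds $\beta_T$.

## 3 A Quadratic Price for Poolable Measures

**Theorem 3.1.** If a truthful poolable measure is $\{\gamma_T\}$-valid for relCal or for binCal, then $\gamma_T=\Omega(T^{-1/4})$.

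We prove a stronger statement: such a measure must forgive $\Omega(\sqrt T)$ occurrences of events that were assigned arbitrarily small positive probability. Let $J_{\rm fair}$ be uniform on $\{(1/2,0),(1/2,1)\}$.

**Lemma 3.2.** Let Cal be truthful and poolable. Let $a\in(0,1]$, $T>4/a^2$ and $N=\lceil2\sqrt T/a\rceil$. Suppose $\Pr_{S\sim J_{\rm fair}^T}[\mathrm{Cal}(J_S)\le\beta]\ge a$. Then there is a state $y^*\in\{0,1\}$ such that $\mathrm{Cal}(J_S)\le\beta$ for every size-$T$ sample consisting of

- at least $T/3$ copies of each of $(0,0)$ and $(1,1)$, and
- at most $T/(3N)$ other pairs, all lying in $(0,1)\times\{y^*\}$.

We first deduce the theorem.

*Proof of Theorem 3.1.* Choose $a\in(0,1]$ such that the difference in Definition 2.4 is at least $a$ for all large $T$. Take $N$ as in the lemma and set $m=1/(6N)=\Theta(T^{-1/2})$.

For $y^*\in\{0,1\}$, let $J_{y^*}$ put mass $m$ on $(1/2,y^*)$ and mass $(1-m)/2$ on each of $(0,0)$ and $(1,1)$. By (1), $\mathrm{distCal}(J_{y^*})=M(J_{y^*})=m/2$. Therefore
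$$\mathrm{relCal}(J_{y^*})^2=m/2,\qquad \mathrm{binCal}(J_{y^*})^2=m/4.$$

Suppose $\gamma_T\le\sqrt m/2$ for infinitely many $T$. For large such $T$, the test accepts $J_{\rm fair}$ with probability at least $a$, and accepts each $J_{y^*}$ with probability at most $1-a$.

Take $y^*$ from Lemma 3.2. Since $mT\to\infty$ and $m\to0$, Chebyshev's inequality shows that a sample from $J_{y^*}$ has the form in the lemma with probability $1-o(1)$. It is then accepted, a contradiction. ∎

*Proof of Lemma 3.2.* Let $g(x)$ be the error of the distribution with $v\equiv1/2$ and $\Pr[y=1]=1/2+x$. We have $g(0)=0\le\beta$. Put $h=1/(2N)$.

We first show that $g(h)\le\beta$ or $g(-h)\le\beta$. Otherwise quasi-convexity gives $g(x)>\beta$ whenever $|x|\ge h$. A sample from $J_{\rm fair}$ is then accepted for at most $2hT+1$ values of $\sum_ty_t$. Each value has probability at most $1/\sqrt T$. So the acceptance probability is at most $\sqrt T/N+1/\sqrt T<a$, contrary to the assumption.

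Suppose $g(h)\le\beta$, and take $y^*=1$. The other case is symmetric, with $y^*=0$. For $u\in(0,1)$, consider the ground truth of length $2N$

$$
\mathbf p=(\underbrace{1,\dots,1}_{N},\underbrace{0,\dots,0}_{N-1},u).
$$

Reporting $1/2$ everywhere gives error $g(0)=0$ if the last state is $0$, and error $g(h)$ if it is $1$. Its expected error is $u\,g(h)$.

Let $S_u$ be the sample produced by the truthful report when the last state is $1$. By nonnegativity, the truthful expected error is at least $u\,\mathrm{Cal}(J_{S_u})$. Truthfulness therefore gives
$$\mathrm{Cal}(J_{S_u})\le g(h)\le\beta\quad\text{for every }u\in(0,1).$$

Now take a sample $S$ as in the statement, with exceptional pairs $(u_1,1),\dots,(u_s,1)$. Since $sN\le T/3$, we can partition $S$ into $S_{u_1},\dots,S_{u_s}$ and a remainder containing only $(0,0)$ and $(1,1)$. The remainder is calibrated, so every part has error at most $\beta$. By quasi-convexity, so does $S$. ∎

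**Remark 3.3.** For convex measures, the theorem also holds under constant-factor truthfulness, meaning $\bar Q(\mathbf p,\mathbf p)\le\rho\,\bar Q(\mathbf r,\mathbf p)$ for a fixed integer $\rho$. Keep $h$ and replace $N$ by $\rho N$ from the definition of $\mathbf p$ onward. Then $\mathrm{Cal}(J_{S_u})\le\rho\,g(h/\rho)\le g(h)$, and the rest of the argument applies with $m=1/(6\rho N)$.

## 4 Lower Bounds for All Truthful Testers

We now drop all structural assumptions on the score.

**Theorem 4.1.** The following holds for all $T$ above an absolute constant. Let $Q\ge0$ be a truthful score on $T$ samples, and suppose $\mathbb E_{J^T}Q\le\alpha\le1$ for every calibrated $J$.

1. There is a $J$ with $\mathrm{binCal}(J)^2\ge\dfrac{\ln T}{16T}$ and $\mathbb E_{J^T}\min\{1,Q\}\le\alpha+T^{-1/8}$.
2. For $L=\lfloor\frac12\log_2T\rfloor$, there is a $J$ with $\mathrm{relCal}(J)^2\ge\dfrac{\ln L}{8T}$ and $\mathbb E_{J^T}\min\{1,Q\}\le\alpha+L^{-1/4}$.

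For a truthful tester, take $Q=\varphi$ and let $\alpha$ be the supremum of its rejection probability over calibrated distributions. Validity then requires $\gamma_T=\Omega(\sqrt{(\log T)/T})$ for binCal and $\gamma_T=\Omega(\sqrt{(\log\log T)/T})$ for relCal.

Since $\mathbb I[Q\ge1]\le\min\{1,Q\}$, the theorem also bounds the power of any nonnegative truthful measure, poolable or not, whose threshold is set by Markov's inequality. The test of [HHW25] is the case $Q=T\cdot\mathrm{ATB}$ and $\alpha=1/4$.

### 4.1 Power Is Bounded by the Value of Information

For a finitely supported distribution $\mu$ on $[0,1]$, define
$$H(\mu):=\mathbb E_{\mathbf p\sim\mu^T}\bar Q(\mathbf p,\mathbf p).$$
This is the expected score of the calibrated distribution with prediction marginal $\mu$, so $0\le H(\mu)\le\alpha$.

A *refinement* from $\mu$ to $\nu$ is a finitely supported distribution $\Pi$ of $(v,p)$ with marginals $\mu$ and $\nu$ and with $\mathbb E[p\mid v]=v$. Its *value* is $H(\mu)-H(\nu)$.

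**Lemma 4.2.** The value $V$ of a refinement $\Pi$ is nonnegative. Moreover, let $\Pi'$ be any distribution on the support of $\Pi$. Let $J$ be the law of $(v,y)$ when $(v,p)\sim\Pi'$ and $y\sim\mathrm{Ber}(p)$. Then

$$
\mathbb E_{J^T}\min\{1,Q\}\le\alpha+\sqrt{V\exp\big(T\chi^2(\Pi'\|\Pi)\big)},
$$

where $\chi^2(\Pi'\|\Pi)=\sum_z(\Pi'(z)-\Pi(z))^2/\Pi(z)$.

*Proof.* By truthfulness, $D(\mathbf r,\mathbf p):=\bar Q(\mathbf r,\mathbf p)-\bar Q(\mathbf p,\mathbf p)$ is nonnegative. Draw the pairs $(r_t,p_t)$ independently from $\Pi$, and then draw $\mathbf y\sim\mathbf p$. The pairs $(r_t,y_t)$ are i.i.d. and calibrated, with prediction marginal $\mu$. Hence $\mathbb E_{\Pi^T}D=H(\mu)-H(\nu)=V$, and $V\ge0$.

By Jensen's inequality and $Q\ge0$,
$$\mathbb E_{\mathbf y\sim\mathbf p}\min\{1,Q(\mathbf r,\mathbf y)\}\le\bar Q(\mathbf p,\mathbf p)+\min\{1,D(\mathbf r,\mathbf p)\}.$$
Average this over $(\Pi')^T$. The first term becomes $H$ of the second marginal of $\Pi'$, which is at most $\alpha$. For the second term, Cauchy–Schwarz and $\min\{1,D\}^2\le D$ give
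$$\mathbb E_{(\Pi')^T}\min\{1,D\}\le\sqrt{\big(1+\chi^2(\Pi'\|\Pi)\big)^T\,\mathbb E_{\Pi^T}D}.$$
The claim follows from $1+x\le e^x$. ∎

### 4.2 Two Chains of Refinements

*Proof of Theorem 4.1.* Call a refinement an *$m$-reveal* if it has mass $m/2$ on each of $(1/2,0)$ and $(1/2,1)$, and otherwise has $p=v$.

Suppose a chain of successive refinements contains $L$ reveals. The values of its steps are nonnegative and telescope to at most $\alpha\le1$. So one of the reveals, an $m$-reveal $\Pi$ say, has value at most $1/L$.

Define $\tau\ge0$ by $m\tau^2=(\ln L)/(2T)$. In both chains below, $\tau\le1$ for large $T$. Obtain $\Pi'$ from $\Pi$ by giving mass $(1-\tau)m/2$ to $(1/2,0)$ and mass $(1+\tau)m/2$ to $(1/2,1)$. Then $\chi^2(\Pi'\|\Pi)=m\tau^2$. The distribution $J$ in Lemma 4.2 has the same prediction marginal as $\Pi$, is unbiased at every prediction other than $1/2$, and satisfies

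$$
\mathbb E_J\big[(y-v)\mathbb I[v=1/2]\big]=\frac{m\tau}2,\qquad
\mathbb E_{J^T}\min\{1,Q\}\le\alpha+L^{-1/4}.\tag{3}
$$

**Part 1.** Take $L=\lceil\sqrt T\rceil$ and $m=1/(2L)$, so that $\tau^2=(L\ln L)/T$. Start from the point mass at $1/4$ and repeat the following two refinements $L$ times.

- Take mass $2m$ from $1/4$. Move half of it to $0$ and half to $1/2$.
- Take the mass $m$ now at $1/2$. Move half of it to $0$ and half to $1$.

The second step is an $m$-reveal. Just before it, the bin containing $1/2$ has mass exactly $m$. By (3),
$$\mathrm{binCal}(J)^2=\frac{(m\tau/2)^2}m=\frac{\ln L}{8T}\ge\frac{\ln T}{16T},$$
and $L^{-1/4}\le T^{-1/8}$.

**Part 2.** Take $L=\lfloor\frac12\log_2T\rfloor$. For $j=0,\dots,L$, let $\mu_j$ have mass $2^{-j}$ at $1/2$, with the rest divided equally between $0$ and $1$. An $m$-reveal with $m=2^{-j}\ge T^{-1/2}$ leads from $\mu_{j-1}$ to $\mu_j$. Thus $\tau^2\le(\ln L)/(2\sqrt T)$.

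The resulting $J$ predicts $1/2$ with probability $2m$ and is otherwise exactly right, so $M(J)=m$. By (1) and (3),
$$\mathrm{relCal}(J)^2\ge\frac{(m\tau/2)^2}m=\frac{\ln L}{8T}.\qquad∎$$

**Remark 4.3.** Theorems 3.1 and 4.1 do not cover a non-poolable statistic with an arbitrary threshold. Some restriction is necessary, at least for randomized statistics. Let $z\in\{0,1\}$ be the decision of any tester. Output $z$ with probability $1-\delta$, and output $(1-\delta)(1-z)/\delta$ otherwise. This statistic has constant expectation and so is truthful. Yet thresholding it at $1/2$ returns $z$ with probability at least $1-\delta$.

## 5 A Logarithmic Overhead Always Suffices

Let $\mathcal A$ be any set of distributions. A tester *tests against $\mathcal A$ with error $\delta$* if it rejects every calibrated distribution with probability at most $\delta$, and every $J\in\mathcal A$ with probability at least $1-\delta$.

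**Theorem 5.1.** Suppose some $n$-sample tester tests against $\mathcal A$ with error $1/3$. Then for every $\delta\in(0,1/2]$, some truthful tester with $O(n\log(n/\delta))$ samples tests against $\mathcal A$ with error $\delta$.

By Proposition A.1, $n=O(\varepsilon^{-2})$ samples suffice against $\{J:\mathrm{binCal}(J)\ge\varepsilon\}$. The theorem thus gives the rate $O(\sqrt{(\log T)/T})$ for binCal, and Theorem 4.1 shows that its overhead cannot be reduced. We do not claim that this transformation is computationally efficient.

*Proof.* **A base tester.** By a constant number of repetitions, we may assume the given tester $\psi$ has error $1/100$. Modify it to accept whenever $\bar\psi(\mathbf r,\mathbf r)>1/10$.

Every $J$ shares its prediction marginal with a calibrated distribution. Hence the original tester has $\mathbb E_{J^n}\bar\psi(\mathbf r,\mathbf r)\le1/100$, and by Markov's inequality the modification applies with probability at most $1/10$. The modified tester, still called $\psi$, rejects each $J\in\mathcal A$ with probability at least $0.89$. It satisfies $\bar\psi(\mathbf r,\mathbf r)\le1/10$ for every $\mathbf r$.

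**A majority vote.** Let $L\ge20$ and $\kappa=e^{-0.08L}$. For $\pi\in[0,1]^L$, let $F(\pi)$ be the probability that at least half of $L$ independent bits with means $\pi_1,\dots,\pi_L$ equal $1$. This function is multilinear.

A first or second difference of the majority function lies in $[-1,1]$, and vanishes unless the other bits sum to at least $L/2-2\ge0.4L$. By Hoeffding's inequality, $F$ and all its first and second partial derivatives are therefore at most $\kappa$ in absolute value on $[0,0.2]^L$.

For $q\in[0,0.1]^L$ and $\pi\in[0,1]^L$, we claim

$$
B(\pi,q):=F(\pi)-F(q)-\nabla F(q)\cdot(\pi-q)\ge-200\kappa L\|\pi-q\|_2^2.\tag{4}
$$

If $\|\pi-q\|_\infty\le0.1$, Taylor's theorem gives $|B|\le\frac\kappa2\|\pi-q\|_1^2\le\frac{\kappa L}2\|\pi-q\|_2^2$. Otherwise $\|\pi-q\|_2^2\ge0.01$, while $F(\pi)\ge0$ gives $B\ge-\kappa(1+L)$. In both cases (4) holds.

**The correction.** Split $T=nL$ samples into $L$ blocks $(\mathbf r^\ell,\mathbf y^\ell)$. Put $z_\ell=\psi(\mathbf r^\ell,\mathbf y^\ell)$ and $q_\ell=\bar\psi(\mathbf r^\ell,\mathbf r^\ell)$, and define
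$$Q(\mathbf r,\mathbf y):=B(z,q)+200\kappa T\sum_{t=1}^T(r_t-y_t)^2.$$

Under $\mathbf y\sim\mathbf p$, the $z_\ell$ are independent with means $\pi_\ell=\bar\psi(\mathbf r^\ell,\mathbf p^\ell)$. By multilinearity,
$$\bar Q(\mathbf r,\mathbf p)=B(\pi,q)+200\kappa T\|\mathbf r-\mathbf p\|_2^2+200\kappa T\sum_tp_t(1-p_t).$$

Coupling the states coordinate by coordinate gives $|\pi_\ell-q_\ell|\le\|\mathbf p^\ell-\mathbf r^\ell\|_1$. Hence $\|\pi-q\|_2^2\le n\|\mathbf p-\mathbf r\|_2^2$. By (4), the first two terms have a nonnegative sum, and both vanish at $\mathbf r=\mathbf p$. The third term does not depend on $\mathbf r$. So $Q$ is truthful.

Finally, $|Q-F(z)|\le\eta:=202\kappa T^2$ pointwise. Thus $\varphi:=(Q+\eta)/(1+2\eta)$ is a truthful tester with $|\varphi-F(z)|\le2\eta$. The majority vote $F(z)$ has error at most $\kappa$ by Hoeffding's inequality. A choice of $L=O(\log(n/\delta))$ makes $\kappa+2\eta\le\delta$. ∎

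## 6 Linear-Time Truthful Calibration Tester

**Theorem 6.1.** There is an absolute constant $C$ such that, for every $T\ge2$ and $\delta\in(0,1/2]$, some truthful $T$-sample tester has the following properties.

- It rejects every calibrated distribution with probability at most $\delta$.
- It rejects $J$ with probability at least $1-\delta$ whenever $M=M(J)>0$ and
$$
\mathrm{distCal}(J)^2\ge\frac{CM\Lambda}T,\qquad\text{where }\Lambda:=\ln\frac{\log_2(4/M)}\delta.\tag{5}
$$
- For constant $\delta$ it runs in time $O(T)$, with unit-cost arithmetic and unit-cost uniform and Gaussian sampling.

Fix $\delta=1/4$. Then $M\Lambda=O(1)$, so the tester is $O(T^{-1/2})$-valid for distCal. Also, $M\ge\mathrm{relCal}^2$ by (1), so $\Lambda=O(\log\log T)$ whenever $\mathrm{relCal}^2\ge1/T$. The same tester is therefore $O(\sqrt{(\log\log T)/T})$-valid for relCal, matching Theorem 4.1.

### 6.1 A Truthful Family of Bounded Scores

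Consider a block of $n$ samples, and write $e_t=y_t-r_t$. Fix $\lambda\in(0,1/2]$ and real *stakes* $\mathbf b=(b_1,\dots,b_n)$ with $b_t^2\le\lambda/8$. With $\mathrm i=\sqrt{-1}$, define

$$
W_{\mathbf b}:=\prod_{t=1}^n\big(1-\lambda e_t^2+\mathrm i\,b_te_t\big),\qquad
\psi_{\mathbf b}:=\frac{1-W_{\mathbf 0}}8+\frac{W_{\mathbf 0}-\operatorname{Re}W_{\mathbf b}}2.
$$

The first term of $\psi_{\mathbf b}$ is an accuracy penalty, and the second detects bias.

**Lemma 6.2.** For all such stakes, the following hold.

1. $\bar\psi_{\mathbf b}(\mathbf r,\mathbf p)\ge h_\lambda(\mathbf p):=\frac18\big(1-\prod_t(1-\lambda p_t(1-p_t))\big)$, with equality at $\mathbf r=\mathbf p$.
2. $0\le\psi_{\mathbf b}\le1$ and $\psi_{\mathbf 0}\le1/8$.
3. $2\psi_{\mathbf b}\ge1-\cos\big(\sum_tb_te_t\big)-3\lambda\sum_te_t^2$.

Since $h_\lambda$ does not involve $\mathbf b$, the score stays truthful when the stakes depend on the reports and on any randomness independent of the block's states.

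*Proof.* For part 1, put
$$d_t=p_t-r_t,\qquad c_t=\mathbb E[1-\lambda e_t^2]=1-\lambda p_t(1-p_t)-\lambda d_t^2,\qquad z_t=\lambda d_t^2/c_t.$$
Then $c_t\in[1/2,1]$ and $z_t\in[0,1]$. Let $P=\prod_tc_t$ and $P^*=P\prod_t(1+z_t)$, so that $h_\lambda(\mathbf p)=(1-P^*)/8$.

By independence, $\mathbb EW_{\mathbf 0}=P$ and $\mathbb EW_{\mathbf b}=\prod_t(c_t+\mathrm i\,b_td_t)$. Thus $|\mathbb EW_{\mathbf b}|=Pu$, where $u^2=\prod_t(1+b_t^2d_t^2/c_t^2)$.

We have $b_t^2d_t^2/c_t^2\le z_t/4$ and $(1+z_t/4)^2\le1+z_t$. Hence $u^4\le P^*/P$. Since $4(u-1)\le u^4-1$, it follows that $P(u-1)\le(P^*-P)/4$. Therefore
$$\bar\psi_{\mathbf b}(\mathbf r,\mathbf p)\ge\frac{1-P}8-\frac{P(u-1)}2\ge\frac{1-P^*}8.$$
At $\mathbf r=\mathbf p$ we have $\mathbb EW_{\mathbf b}=P=P^*$, which gives equality.

For part 2, apply part 1 with $\mathbf p=\mathbf y$ to get $\psi_{\mathbf b}\ge0$. Each factor of $W_{\mathbf b}$ has squared modulus at most $1-\lambda e_t^2+b_t^2e_t^2\le1$. Together with $W_{\mathbf 0}\in[0,1]$, this gives both upper bounds.

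For part 3, compare two products of factors of modulus at most one, factor by factor:
$$\Big|W_{\mathbf b}-\exp\Big(\mathrm i\sum_tb_te_t\Big)\Big|\le\sum_t\Big(\lambda e_t^2+\frac{b_t^2e_t^2}2\Big)\le2\lambda\sum_te_t^2.$$
Combine this with $W_{\mathbf 0}\ge1-\lambda\sum_te_t^2$ and $2\psi_{\mathbf b}\ge W_{\mathbf 0}-\operatorname{Re}W_{\mathbf b}$. ∎

### 6.2 Gaussian Stakes

Let $G(v)=B_1(v)+B_2(1-v)$, where $B_1,B_2$ are independent standard Brownian motions. Its covariance is $1-|v-v'|$, the kernel in (2). Put $\tilde r_t=\lfloor nr_t\rfloor/n$ and $\theta=\sqrt{\lambda/512}$.

The *Gaussian stakes* are $b_t=\theta G(\tilde r_t)$ if $|G|\le8$ on the grid $\{0,1/n,\dots,1\}$, and $\mathbf b=\mathbf 0$ otherwise. They satisfy $b_t^2\le\lambda/8$ and can be sampled in time $O(n)$.

**Lemma 6.3.** There is an absolute constant $C_0$ with the following property. If $\frac1{400}\le\lambda nM(J)\le\frac1{50}$ and $n\,\mathrm{distCal}(J)^2\ge C_0M(J)$, then $\mathbb E\psi_{\mathbf b}\ge3/8$ for Gaussian stakes and $S\sim J^n$.

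*Proof.* Write $M=M(J)$. Given $S$, the sum $Z=\sum_te_tG(\tilde r_t)$ is a centered Gaussian variable. Rounding changes each kernel entry by at most $1/n$, so by (2) its variance satisfies
$$\sigma^2\ge n^2\mathrm{ATB}(J_S)-\frac1n\Big(\sum_t|e_t|\Big)^2\ge n^2\mathrm{ATB}(J_S)-\sum_t|e_t|.$$

We have $\mathbb E\|\mathbb E_{J_S}X-\mathbb E_JX\|^2\le M/n$ and $\mathbb E\sum_t|e_t|=nM$. By Markov's inequality and Proposition 2.3, with probability at least $0.98$,
$$\sqrt{\mathrm{ATB}(J_S)}\ge\big(\sqrt{C_0/18}-10\big)\sqrt{M/n}\qquad\text{and}\qquad\sum_t|e_t|\le100nM.$$
Since $\lambda nM\ge1/400$, a large enough $C_0$ makes $\theta^2\sigma^2/2\ge5$ on this event. Hence
$$\mathbb E\cos(\theta Z)=\mathbb E\exp(-\theta^2\sigma^2/2)\le e^{-5}+0.02<0.03.$$

The bound $\Pr[\sup_{[0,1]}|B_1|>4]\le2e^{-8}$ shows that the stakes are reset to zero with probability less than $0.002$. On that event we use $2\psi_{\mathbf b}\ge0\ge(1-\cos(\theta Z))-2$, and otherwise we use Lemma 6.2(3). This gives
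$$2\,\mathbb E\psi_{\mathbf b}\ge1-0.03-3\lambda nM-0.004\ge3/4.\qquad∎$$

### 6.3 Adapting to the Predictor's Accuracy

Lemma 6.3 needs $\lambda$ to match the unknown $M$. Simply choosing $\lambda$ from the data would let the predictor influence its honest penalty $h_\lambda$. We therefore charge the accuracy penalty at every scale, and let the data decide only where the stakes are nonzero.

*Proof of Theorem 6.1.* **Construction.** Take two disjoint parts of the sample, each of size $T'=\lfloor T/2\rfloor$, called the *pilot* and the *main part*. For $j\ge1$, set
$$w_j=\frac\delta{8j^2},\qquad L_j=\lceil32\ln(1/w_j)\rceil,\qquad n_j=\lfloor T'/L_j\rfloor.$$
Note that $\sum_jw_j\le\delta/4$. Call scale $j$ *available* if $n_j\ge2^j$, and in that case put $\lambda_j=2^j/(200n_j)$.

Let $\hat M$ be the average of $|r_t-y_t|$ over the pilot. The available scale with $2^{-j}<\hat M\le2^{1-j}$, if there is one, is *active*. All other available scales are *idle*.

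For each available $j$, form $L_j$ disjoint blocks of size $n_j$ in the main part. Each block independently votes to reject with probability $\psi_{\mathbf b}$, computed with $\lambda=\lambda_j$. Blocks of the active scale use independent Gaussian stakes, and blocks of idle scales use $\mathbf b=\mathbf 0$.

Let $\Phi_j$ be the probability, given the sample, that at least a quarter of the blocks of scale $j$ vote to reject. Define
$$\varphi:=(1-\delta/4)\sum_{j\text{ available}}\Phi_j.$$
For an idle scale, Lemma 6.2(2) and Hoeffding's inequality give $\Phi_j\le e^{-L_j/32}\le w_j$ on every sample. Hence $\varphi\le(1-\delta/4)(1+\delta/4)\le1$, and $\varphi$ is a tester.

**Truthfulness.** Fix $\mathbf r$ and $\mathbf p$, and condition on the pilot states. This fixes the active scale and leaves the law of the main states unchanged.

Within each scale the votes are independent. By Lemma 6.2(1), block $\ell$ votes to reject with probability at least $h_{\lambda_j}(\mathbf p^\ell)$, with equality under truthful reporting. The probability of reaching a quarter of the votes is nondecreasing in each of these probabilities.

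So $\mathbb E\Phi_j$ is at least a quantity that depends only on $j$ and $\mathbf p$. Truthful reporting attains this quantity whichever scale is active. Summing over $j$ shows that $\varphi$ is truthful.

**Calibrated distributions.** Since $h_{\lambda_j}\le1/8$, truthful reporting gives $\mathbb E\Phi_j\le w_j$ at every scale. Thus $\bar\varphi(\mathbf p,\mathbf p)\le\delta/4$ for all $\mathbf p$. For a calibrated $J$, we have $\mathbf y\sim\mathbf r$ conditionally on $\mathbf r$, so $\mathrm{rej}_\varphi(J)\le\delta/4$.

**Miscalibrated distributions.** Assume (5), with $C$ sufficiently large. By (1), $MT\ge C\Lambda$, and we also have $\Lambda\ge\ln(2/\delta)$. The multiplicative Chernoff bound gives $\hat M\in[M/2,2M]$, except with probability at most $2e^{-T'M/8}\le\delta/4$.

Condition on such a pilot, and let $j$ satisfy $2^{-j}<\hat M\le2^{1-j}$. Then $2^jM\in[1/2,4]$. In particular $j\le\log_2(4/M)$, so $L_j\le128\Lambda$. As $T\ge C\Lambda$, this gives $n_j\ge T/(1000\Lambda)$.

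It follows that $n_j\ge4/M\ge2^j$, so scale $j$ is available and active. Moreover,
$$\lambda_jn_jM\in\Big[\frac1{400},\frac1{50}\Big],\qquad n_j\,\mathrm{distCal}(J)^2\ge\frac{CM}{1000}\ge C_0M.$$
By Lemma 6.3, the blocks of this scale vote to reject independently, each with probability at least $3/8$. Hoeffding's inequality gives $\mathbb E\Phi_j\ge1-w_j$. Altogether,
$$\mathrm{rej}_\varphi(J)\ge(1-\delta/4)^2(1-\delta/8)\ge1-\delta.$$

**Running time.** After computing $\hat M$, choose at most one scale at random.

- Choose the active scale with probability $1-\delta/4$, and run its vote.
- Choose each idle scale $j$ with probability $(1-\delta/4)w_j$. Compute $\Phi_j$ by dynamic programming over the blocks, and reject with probability $\Phi_j/w_j$.
- If no scale is chosen, accept.

This procedure rejects with probability exactly $\varphi$, and takes time $O(T+\max_jL_j^2)$. Available scales have $j\le\log_2T$, so the time is $O(T)$ for constant $\delta$. ∎

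## Appendix A: Standard Bounds for the Remaining Rates

**Proposition A.1.**

1. The poolable measures $\mathrm{ATB}/M$ and $\mathrm{binCal}^2$ are $O(T^{-1/2})$-valid for relCal and binCal, respectively.
2. The truthful poolable measures ATB and $U$ are $O(T^{-1/4})$-valid for relCal and binCal, respectively.
3. For each of the three reference measures, $\{\gamma_T\}$-valid testers must have $\gamma_T=\Omega(T^{-1/2})$.

In parts 1 and 2, both error probabilities can be taken to be at most $1/4$.

*Proof.* Let $Y(v,y)$ take values in a Hilbert space and have mean zero under every calibrated distribution. Let $w(v,y)$ satisfy $\|Y\|\le w\le1$. Define
$$R(J):=\|\mathbb E_JY\|^2/\mathbb E_Jw.$$
This is a quadratic-over-linear function of $J$, so it is convex and hence poolable.

Let $m=\mathbb E_Jw$ and $\hat m=\mathbb E_{J_S}w$, and fix $K=8k$. If $m=0$, then $R(J)=R(J_S)=0$ almost surely, so assume $m>0$. By Markov's inequality, each of the events
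$$\|\mathbb E_{J_S}Y-\mathbb E_JY\|^2\le Km/T,\qquad\hat m\le Km$$
fails with probability at most $1/K$. Hence, with probability at least $1-2/K$,

$$
\sqrt{TR(J_S)}\ge\sqrt{TR(J)/K}-1.\tag{6}
$$

Now let $J$ be calibrated. If $mT\le4K$, the second event gives $R(J_S)\le\hat m\le4K^2/T$. If $mT>4K$, Chebyshev's inequality gives $\hat m\ge m/2$ except with probability $1/K$, and the first event then gives $R(J_S)\le2K/T$. In both cases, with probability at least $1-2/K$,

$$
R(J_S)\le4K^2/T.\tag{7}
$$

Consider a sum of at most $k$ measures of this form, and reject when it exceeds $4kK^2/T$. By (7) and a union bound, calibrated distributions are rejected with probability at most $1/4$. If the population value of the sum is at least $C'/T$ for a large constant $C'$, then (6), applied to its largest term, gives rejection with probability at least $3/4$.

For part 1, the choice $Y=X$ and $w=|v-y|$ gives $R=\mathrm{ATB}/M\ge\mathrm{relCal}^2/18$. The choices $Y=(v-y)\mathbb I[v\in I_i]$ and $w=\mathbb I[v\in I_i]$ give $k$ measures whose sum is $\mathrm{binCal}^2$.

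For part 2, both ATB and $U$ have the form $R$ with $w\equiv1$. By (1), $\mathrm{relCal}^2\le\mathrm{distCal}$, so $\mathrm{ATB}\ge\mathrm{relCal}^4/18$. Also,
$$\mathrm{binCal}^2\le\sum_i\big|\mathbb E[(v-y)\mathbb I[v\in I_i]]\big|\le\sqrt{kU},$$
so $U\ge\mathrm{binCal}^4/k$.

Part 3 is the two-point argument of [HHW25, Lemma 5.4]. For $\gamma\le1/4$, the distribution with $v\equiv1/2$ and $\Pr[y=1]=1/2+\gamma$ has error at least $\gamma$ in all three reference measures. By Pinsker's inequality, its $T$-fold product is within total variation distance $O(\gamma\sqrt T)$ of $J_{\rm fair}^T$. ∎
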